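\documentclass{amsart}
\usepackage{geometry,amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}

\title{Work Bounds for Multilevel Approximation at High Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper the dependence of multilevel surrogate computations on the failure probability $p$ is studied in the framework of Eigel, Trunschke and Wrischnig. There, a hierarchy of discretisations converges at rate $\alpha$, an evaluation on level $l$ costs $2^{\delta l}$, a model class can be fitted to accuracy $\gamma$ from $\gamma^{-\beta}\log p^{-1}$ independent samples, and $\delta>\alpha\beta$. Only evaluations count as work. The known overhead, relative to one solve on the finest level $L$, is $\log p^{-1}$. Under the same assumptions, an $L^2$ error of order $2^{-\alpha L}$ is shown to be attainable with overhead
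\[
\log\log p^{-1},\qquad(\log\log p^{-1})^3,\qquad(\log p^{-1})^\theta(\log\log p^{-1})^{1-\theta}
\]
for $\delta>2\alpha$, $\delta=2\alpha$ and $\delta<2\alpha$, respectively, where $\theta=(2\alpha-\delta)/(2\alpha-\alpha\beta)<1$. The first bound also holds in $L^q$ for every $q<\delta/\alpha$. Matching lower bounds are proved for all adaptive randomised algorithms. They refer to the worst case over problems with fixed constants, where the fitting procedure in the assumptions may be arbitrary and need not be least squares.
\end{abstract}

\maketitle

\section{Introduction}

A surrogate for a parametric partial differential equation (PDE) is often built once, from random samples, and then used many times. Its construction should therefore fail only with very small probability. This work determines how much work such a guarantee requires when the samples are spread over a hierarchy of discretisations and the surrogate lies in a general nonlinear model class.

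\subsection{Motivation}

Multilevel methods \cite{Heinrich,Giles} combine many coarse solves with a few fine ones. Eigel, Trunschke and Wrischnig \cite{ETW} isolated four assumptions under which this works for least squares approximation in an arbitrary model class. Their main result \cite[Theorem~2]{ETW} gives an $L^2$ error of order $L2^{-\alpha L}$ with probability $1-p$, at the cost of $O(\log p^{-1})$ solves on the finest level $L$. They also explain how to remove the factor $L$ \cite[Remark~3]{ETW}.

What remains is the factor $\log p^{-1}$. It multiplies the most expensive part of the computation, and it is unavoidable if all points are drawn independently from one distribution (Remark~\ref{rem:iid}). The assumptions provide no other kind of sample, and they guarantee success only for one function at a time. We show that they nevertheless imply the existence of much more reliable samples.

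The key observation is that an approximation guarantee at every noise level forces the model class to have finite box-counting dimension. One can then screen a random sample, before any PDE is solved, against nets of radii $\eta,\eta^2,\eta^4,\dots$ Each net spoils a bounded number of points, and about $\log\log p^{-1}$ nets suffice to reach radius $p$.

\subsection{Related work and contributions}

Multilevel approximation has been analysed for stochastic collocation \cite{TJWG}, weighted least squares in polynomial spaces \cite{HNTW}, linear sampling recovery \cite{Dung} and compressed sensing \cite{BRS}. These results use the structure of a particular model class. If a restricted isometry property holds on the differences of the model class, as in \cite{BRS} and in the application in \cite{ETW}, then one good sample serves all functions, and fixing it removes the dependence on $p$. Our lower bounds show that this does not follow from the abstract assumptions in the form stated below. For the integration of Sobolev functions, the optimal dependence on $p$ was found by Kunsch and Rudolf \cite{KR}. We are not aware of a corresponding result for multilevel approximation.

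Our contributions are the following.
\begin{enumerate}
\item \textbf{Smaller overhead under the same assumptions.} Theorem~\ref{thm:main} replaces $\log p^{-1}$ by the quantity $\Omega(p)=o(\log p^{-1})$ in \eqref{eq:Omega}, for all $\delta>\alpha\beta$. For $\delta>2\alpha$ it equals $\log\log p^{-1}$.
\item \textbf{Other norms under a weaker assumption.} The overhead $\log\log p^{-1}$ is attained in $L^q$ for every $q<\delta/\alpha$. Here the sampling assumption of \cite{ETW} can be replaced by a covering bound that it implies.
\item \textbf{Optimality.} By Theorem~\ref{thm:lower}, no adaptive randomised algorithm improves these orders uniformly over the problems that satisfy our assumptions with fixed constants. The examples depend on $p$, use a nonconstant sampling weight and use a fitting procedure other than least squares.
\end{enumerate}
As in \cite{ETW}, only evaluations of the discretised model count as work. Screening and reconstruction use knowledge of the regularity class, and we do not claim that they are efficient.

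Several tools are borrowed. Lemma~\ref{lem:cover} is a counting argument in the manner of Benedek and Itai \cite{BI}. Nets of doubly exponential size come from chaining \cite{Talagrand}. Bounding the measure of error level sets is standard in learning theory and sampling recovery \cite{BEHW,AHKKV,BCDDPS}. The lower bounds use Bakhvalov's averaging argument as in \cite{KR}, polynomial codes \cite{KS,DeVore} and median decoding \cite{CCF}.

\section{Setting}

Let $(U,\mu)$ be a probability space and let $g:U\to\mathbb R$ be a quantity of interest with approximations $g_0:=0,g_1,g_2,\dots$ In the guiding example, $g(y)=G(u(y))$ for a linear functional $G$ and the solution of
\[
-\nabla\cdot(a(y)\nabla u(y))=f,\qquad u(y)\in H^1_0(D),\quad D\subset\mathbb R^d,
\]
and $g_l$ is obtained from finite elements of mesh width $\asymp2^{-l}$.

An algorithm queries values $g_l(y)$ at cost $\tau_l$ each and returns a surrogate $\tilde g$. Its \emph{work overhead} is its total cost divided by $\tau_L$. We write $\|\cdot\|_q$ for the $L^q(\mu)$ (quasi-)norm. For a failure probability $p\le e^{-e}$ we put
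\[
\lambda:=\log p^{-1},\qquad\Lambda:=\log\lambda\ge1 .
\]
Implied constants may depend on $q$ and on the constants in the assumptions, but not on $p$, $L$ or the sample size.

\section{Work estimates for general multilevel methods}

Let $\cS$ be a space of measurable functions with a quasi-norm satisfying $\|z\|_\infty\le\|z\|_\cS$ and $\|z+z'\|_\cS\le\kappa(\|z\|_\cS+\|z'\|_\cS)$. Its unit ball is denoted by $K$. Let $\cM_\gamma$, $\gamma\in(0,1]$, be model classes, and let $\nu=w^{-1}\mu$ be a probability measure. We use the assumptions of \cite{ETW} in the following form.
\begin{enumerate}
\item[\textbf{(A1)}] $g,g_l\in\cS$ and $\|g-g_l\|_\cS\le A2^{-\alpha l}$ for all $l\ge0$.
\item[\textbf{(A2)}] $\inf_{v\in\cM_\gamma}\|z-v\|_\infty\le C\gamma\|z\|_\cS$ for all $z\in\cS$ and $\gamma\in(0,1]$.
\item[\textbf{(A3)}] For all $\gamma\in(0,1]$ and $p\in(0,\frac12]$ there are $n\le n_0\gamma^{-\beta}\log p^{-1}$ and a map that turns the data $(y_i,h(y_i))_{i\le n}$ into an element $Ph\in\cM_\gamma$, such that for every $h\in L^\infty(\mu)$ and independent $y_i\sim\nu$
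\[
\|h-Ph\|_2\le B\inf_{v\in\cM_\gamma}\|h-v\|_\infty\quad\text{with probability at least }1-p .
\]
\item[\textbf{(A4)}] $\tau_l\asymp2^{\delta l}$ with $\delta>\alpha\beta$.
\end{enumerate}
Here $\alpha,\beta>0$. In \cite{ETW}, $P$ is the weighted least squares estimator. That is a special case of (A3), with ties broken on the basis of the data. Much of our analysis needs only the following condition.
\begin{enumerate}
\item[\textbf{(A3$'$)}] There is $d_0\ge1$ such that, for all $\gamma\in(0,1]$ and $\eta\in(0,\frac12]$, the set $\{v\in\cM_\gamma:\|v\|_\infty\le1+2C\}$ is covered by at most $\eta^{-d_0\gamma^{-\beta}}$ balls of radius $\eta$ in $L^2(\mu)$.
\end{enumerate}

\begin{lemma}\label{lem:cover}
Assumption (A3) implies (A3$'$), with $d_0$ depending only on $B$, $C$ and $n_0$.
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_N$ belong to the set in (A3$'$) and have mutual distances greater than $\eta$. Choose representatives bounded by $1+2C$ everywhere. Put $t=\eta/(2B+2)$ and $h_i=t\lfloor v_i/t\rfloor$, so that $\|h_i-v_i\|_\infty\le t$. By (A3) with $p=\frac12$, each inequality $\|v_i-Ph_i\|_2\le(B+1)t=\eta/2$ holds with probability at least $\frac12$. Hence some sample satisfies at least $N/2$ of them. The corresponding $h_i$ produce distinct data on this sample, so
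\[
N\le2\big(2(1+2C)/t+2\big)^n,\qquad n\le n_0\gamma^{-\beta}.
\]
A maximal separated set gives the required covering.
\end{proof}

\subsection{Single-level approximation}

We first recover a single function of $K$.

\begin{theorem}\label{thm:single}
Assume (A2) and (A3$'$). For $m\ge2$ and $p\le e^{-e}$ there is a nonadaptive randomised method that uses $m$ values of $z\in K$ and returns $\hat z\in K$. For each $z\in K$, with probability at least $1-p$,
\begin{equation}\label{eq:single}
\|z-\hat z\|_q^q\lesssim\frac{\log m+\Lambda}{m}\qquad\text{for all }q>\beta .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Nets.} Put $J=\lceil\beta^{-1}\log_2m\rceil$, $I=\lceil\log_2\lambda\rceil+1$ and $a=2C+1$. For $0\le j\le J$ and $0\le i\le I$ let
\[
h_j=2^{-j},\qquad d_j=\lceil d_02^{\beta j}\rceil,\qquad\eta_0=\Big(\frac{h_J}{8m(J+1)}\Big)^2,\qquad\eta_i=\eta_0^{2^i}.
\]
Then $\log\eta_0^{-1}\lesssim\log m$, $\sum_i\sqrt{\eta_i}\le h_J$ and $\eta_I\le\eta_0^{2\lambda}\le\eta_0p$.

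For every $z\in K$ fix $v_j(z)\in\cM_{h_j}$ with $\|z-v_j(z)\|_\infty\le2Ch_j$. By (A3$'$) there are sets $T_{j,i}$ of at most $\eta_i^{-d_j}$ functions, and elements $u_{j,i}(z)\in T_{j,i}$, with $\|v_j(z)-u_{j,i}(z)\|_2\le\eta_i$.

\emph{Screening.} Given points $y_1,\dots,y_m$, let $\#E$ be the number of them in a set $E$. Put $\epsilon_j=32d_j(I+\log\eta_0^{-1})/m$. Call the sample \emph{admissible} if the following hold for all $j$.
\begin{enumerate}
\item[(a)] If $i<I$, $u\in T_{j,i}$, $u'\in T_{j,i+1}$ and $\|u-u'\|_2\le2\eta_i$, then $\#\{|u-u'|>\sqrt{\eta_i}\}<8d_j$.
\item[(b)] If $u,u'\in T_{j,0}$ and $E=\{|u-u'|>2ah_j\}$ has $\mu(E)\ge\epsilon_j$, then $\#E>16d_jI$.
\end{enumerate}
Suppose the points are drawn independently from $\mu$. A set in (a) has measure at most $4\eta_i$, so it violates (a) with probability at most $(4m\eta_i)^{8d_j}\le\eta_i^{4d_j}$. For given $j$ and $i$ there are at most $\eta_i^{-3d_j}$ such sets. A set in (b) violates (b) with probability at most $e^{-m\epsilon_j/8}\le\eta_0^{4d_j}$ by Chernoff's bound, and for given $j$ there are at most $\eta_0^{-2d_j}$ such sets. The total failure probability is at most $3(J+1)\eta_0\le\frac12$.

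Our method draws the sample from $\mu^{\otimes m}$ conditioned on admissibility. This law has density at most $2$, and sampling from it requires no values of $z$.

\emph{Reconstruction.} Call $z'\in K$ \emph{compatible} with the data if
\[
\#\{|z-u_{j,0}(z')|>ah_j\}\le8d_jI\qquad\text{for all }j .
\]
This depends on $z'$ only through the tuple $(u_{j,0}(z'))_j$, which takes finitely many values. Fix one $z'\in K$ for each value. Let $\hat z$ be the first compatible one, or $0$ if there is none.

Now fix $z\in K$. By Chebyshev's inequality, $|v_j(z)-u_{j,I}(z)|\le\sqrt{\eta_I}$ at all sample points and for all $j$, except with probability $2m(J+1)\eta_I\le p$. Almost surely, also $|z-v_j(z)|\le2Ch_j$ at these points. On this event, apply (a) to the $I$ differences $u_{j,i+1}(z)-u_{j,i}(z)$. At all but $8d_jI$ sample points we obtain
\[
|z-u_{j,0}(z)|\le2Ch_j+\sum_{i=0}^I\sqrt{\eta_i}\le ah_j .
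\]
So $z$ is compatible, and hence so is $\hat z$.

\emph{Error.} Put $u=u_{j,0}(z)$ and $u'=u_{j,0}(\hat z)$. Compatibility gives $\#\{|u-u'|>2ah_j\}\le16d_jI$. By (b), this set has measure less than $\epsilon_j$. Moreover $\mu(|z-u|>ah_j)\le\eta_0^2/h_j^2\le1/m$, and likewise for $\hat z$ and $u'$. With $H=\log m+\Lambda$ we conclude that
\begin{equation}\label{eq:tail}
\mu(|z-\hat z|>4ah_j)\lesssim2^{\beta j}H/m\qquad(0\le j\le J).
\end{equation}
Since $|z-\hat z|\le2\le4ah_0$ almost everywhere and $h_J\le m^{-1/\beta}$,
\[
\|z-\hat z\|_q^q\lesssim h_J^q+\sum_{j=1}^J2^{-(q-\beta)j}\frac Hm\lesssim\frac Hm .\qedhere
\]
\end{proof}

\subsection{Multi-level approximation}

For $\delta>\alpha\beta$ define
\begin{equation}\label{eq:Omega}
\Omega(p):=\begin{cases}\Lambda,&\delta>2\alpha,\\ \Lambda^3,&\delta=2\alpha,\\ \lambda^\theta\Lambda^{1-\theta},&\delta<2\alpha,\quad\theta:=\dfrac{2\alpha-\delta}{2\alpha-\alpha\beta}\in(0,1).\end{cases}
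\end{equation}
The following is our main result.

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and (A4), and let $L\ge1$ and $p\le e^{-e}$.
\begin{enumerate}
\item[(i)] If (A3) or (A3$'$) holds and $0<q<\delta/\alpha$, there is a nonadaptive multilevel method with $\|g-\tilde g\|_q\lesssim2^{-\alpha L}$ with probability at least $1-p$ and work overhead $\lesssim\log\log p^{-1}$.
\item[(ii)] If (A3) holds, there is a nonadaptive multilevel method with $\|g-\tilde g\|_2\lesssim2^{-\alpha L}$ with probability at least $1-p$ and work overhead $\lesssim\Omega(p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cover}, (A3$'$) holds in both parts. Index the levels by $k=L-l\in\{0,\dots,L-1\}$. Put $\Delta g_l=g_l-g_{l-1}$ and $A'=\kappa A(1+2^\alpha)$. By (A1), $z_k:=2^{\alpha l}\Delta g_l/A'$ lies in $K$. We approximate it by $\hat z_k$, using $m_k$ points and failure probability $p_k=2^{-k-1}p$, and set $\tilde g=A'\sum_k2^{-\alpha(L-k)}\hat z_k$. Then
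\[
g-\tilde g=g-g_L+A'2^{-\alpha L}\sum_ke_k,\qquad e_k:=2^{\alpha k}(z_k-\hat z_k),
\]
and the overhead is $\lesssim\sum_k2^{-\delta k}m_k$. All levels succeed with probability at least $1-p$. It remains to choose $m_k$ so that $\sum_ke_k$ has bounded norm on this event.

\emph{Part (i).} By monotonicity of the norms we may assume $q>\beta$. Fix $\sigma\in(\alpha q,\delta)$ and apply Theorem~\ref{thm:single} with $m_k=\lceil2\Lambda2^{\sigma k}\rceil$. Since $\log m_k+\log\log p_k^{-1}\lesssim\Lambda(1+k)$,
\[
\|e_k\|_q^q\lesssim(1+k)2^{-(\sigma-\alpha q)k}.
\]
Thus $\sum_k\|e_k\|_q^{\min\{1,q\}}\lesssim1$, and the overhead is $\lesssim\Lambda\sum_k2^{-(\delta-\sigma)k}\lesssim\Lambda$.

\emph{Part (ii).} For $\delta>2\alpha$ this follows from (i). Otherwise $\beta<2$, and we put
\[
k_*=\Big\lceil\frac{\log_2(\lambda/\Lambda)}{\alpha(2-\beta)}\Big\rceil\lesssim\Lambda,\qquad W_*=\Lambda2^{(2\alpha-\delta)k_*}\asymp\lambda2^{-(\delta-\alpha\beta)k_*}.
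\]
Then $W_*\asymp\Omega(p)$ if $\delta<2\alpha$, and $W_*=\Lambda$ if $\delta=2\alpha$. Fix $\sigma>0$ with $\sigma\beta<\delta-\alpha\beta$. If $\delta<2\alpha$, require also $\sigma<2\alpha-\delta$.

On the coarse levels $k>k_*$, apply (A3) to $\Delta g_l$ with $\gamma_k=2^{-\alpha k-\sigma(k-k_*)}$, and let $\hat z_k$ be the rescaled output. By (A2), $\|e_k\|_2\le BC2^{-\sigma(k-k_*)}$, which is summable. These levels contribute an overhead of order at most
\[
\sum_{k>k_*}2^{-\delta k}\gamma_k^{-\beta}(\lambda+k+1)\lesssim W_*\sum_{i\ge1}(1+i)2^{-(\delta-\alpha\beta-\sigma\beta)i}\lesssim W_* .
\]

On the fine levels $k\le k_*$ we apply Theorem~\ref{thm:single}. For both choices of $m_k$ below, $\log m_k+\log\log p_k^{-1}\lesssim\Lambda$.

If $\delta<2\alpha$, take $m_k=\lceil2\Lambda2^{2\alpha k+\sigma(k_*-k)}\rceil$. Then $\|e_k\|_2^2\lesssim2^{-\sigma(k_*-k)}$ and $2^{-\delta k}m_k\lesssim W_*2^{-(2\alpha-\delta-\sigma)(k_*-k)}$. Both bounds are geometric, which proves the claim.

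If $\delta=2\alpha$, take $m_k=\lceil2\Lambda^22^{2\alpha k}\rceil$. The overhead is $\lesssim(k_*+1)\Lambda^2\lesssim\Lambda^3$, and
\[
\|e_k\|_s\lesssim\Lambda^{-1/s}2^{\alpha k(1-2/s)}\qquad\text{for all }s>\beta .
\]
Fix $s\in(\max\{1,\beta\},2)$ with conjugate exponent $s'$. For $k\le k'\le k_*$, H\"older's inequality gives
\[
|\langle e_k,e_{k'}\rangle|\le\|e_k\|_{s'}\|e_{k'}\|_s\lesssim\Lambda^{-1}2^{-\alpha(2/s-1)(k'-k)}.
\]
Therefore $\|\sum_{k\le k_*}e_k\|_2^2\lesssim(k_*+1)/\Lambda\lesssim1$.
\end{proof}

\begin{remark}
The surrogate can be taken to be a sum of model class elements, as in \cite{ETW}. Fix $\alpha'>\alpha$ and use (A2) to replace each summand obtained from Theorem~\ref{thm:single} by an element of $\cM_\gamma$ with $\gamma=2^{-\alpha'k}$. This adds $O(2^{-\alpha L})$ to the error and needs no further evaluations.
\end{remark}

\begin{remark}\label{rem:iid}
Screening cannot simply be omitted. Split $U$ into two sets of measure $\frac12$, and let $\cS=\cM_\gamma$ be the span of their indicators. If all points are drawn independently from one distribution, then $m$ of them miss a certain one of these sets, $E$, with probability at least $2^{-m}$. Consider the hierarchies whose only nonzero update is $\Delta g_l=\pm2^{-\alpha l}\mathbf 1_E$, where $L-l$ is a large constant. Distinguishing them with probability $1-p$ requires $m\gtrsim\log p^{-1}$ evaluations on levels $\ge l$.
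\end{remark}

\section{Optimality of the work estimates}

In this section we construct problems on which the bounds of Theorem~\ref{thm:main} are attained. Algorithms may choose levels and points adaptively and at random.

\begin{theorem}\label{thm:lower}
Let $\alpha,\beta,q,C_0>0$, $\delta>\alpha\beta$ and $\tau_l=2^{\delta l}$. There are $c,p_0>0$ such that for every $p\le p_0$ there exist $(U,\mu)$, $\cS$, $(\cM_\gamma)$ and $w$ with the following properties. Assumptions (A2) and (A3) hold with $\kappa,B,C,n_0$ depending only on $\beta$. If $L\ge\Lambda/c$, and an algorithm achieves
\[
\|g-\tilde g\|_q\le C_02^{-\alpha L}\quad\text{with probability at least }1-p
\]
with expected work at most $W\tau_L$ for every hierarchy satisfying (A1) with $A=1$, then $W\ge c\Lambda$. Moreover, $W\ge c\,\Omega(p)$ if $q=2$, and $W\ge c\,\lambda^{(1-\delta/(\alpha q))/2}$ if $q>\delta/\alpha$.
\end{theorem}

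The last bound shows that the range of $q$ in Theorem~\ref{thm:main}(i) cannot be extended beyond its endpoint.

\subsection{General definitions}

The domain $U$ consists of three disjoint copies $U_1,U_2,U_3$ of $[0,1)$. The first carries a bump with very small holes, in which the queries of an algorithm can be hidden. The second carries a signature by which independent samples locate the bump. The third is used only by the model classes.

Let $\nu$ be one third of Lebesgue measure on each copy. Let $\mu$ be Lebesgue measure multiplied by $1-\zeta$ on $U_1$ and by $\zeta/2$ on $U_2$ and $U_3$, with $\zeta\le\frac12$ fixed below. Put $w=d\mu/d\nu$. For an integer $b\ge1$, chosen in Section~\ref{sec:lowerproof}, set
\begin{gather*}
R=\max\{3,\lceil5/\beta\rceil\},\qquad r=\frac1{R+2},\qquad\rho=2^{-b/2},\\
I=\lfloor\tfrac12\log_2\lambda\rfloor,\qquad b_i=2^{i+1}b,\qquad m_0=\lceil\lambda\rho^{-\beta}\rceil .
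\end{gather*}
Before Section~\ref{sec:lowerproof}, implied constants depend only on $\beta$.

\subsubsection*{Patterns}
A \emph{pattern} is a list $(E_0,\dots,E_I)$ of dyadic intervals in $U_1$. Here $E_0$ has length $2^{-j}$ for some $b\le j\le2b$, and $E_i$ has length $2^{-b_i}$ for $i\ge1$. We also write $f$ for the indicator of $E_0\setminus(E_1\cup\dots\cup E_I)$. Then
\begin{equation}\label{eq:mass}
\|f\|_2\le\rho,\qquad\mu(f=1)\ge2^{-j-2}.
\end{equation}

For $\eta\in(0,1]$ we define a truncation $f_\eta$. If $\eta>\rho$, it is the empty list, with function $0$. Otherwise it is the list $(E_0,\dots,E_i)$ with its indicator, where $i$ is the least index with $2^{-b_i}\le\eta$, or $i=I$ if there is none. In the case $\eta\le\rho$ we have $2^{b_i}\le\eta^{-4}$, and there are at most $2^{2b_i}$ such lists. This gives the following facts.
\begin{enumerate}
\item[(P1)] There are at most $\eta^{-8}$ truncations $f_\eta$, and $\|f-f_\eta\|_2\le2\min\{\eta,\rho\}$.
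\item[(P2)] If $\eta\le\rho$, all $f_\eta$ are constant on the dyadic intervals of length $2^{-b_i}\ge\eta^4$, and $f\ne f_\eta$ on a set of length at most $2\eta2^{-b_i}$.
\end{enumerate}

\subsubsection*{Signatures}
For each \emph{scale} $s\in\{1,2,4,\dots,2^{b_I}\}$ choose a field $\mathbb F_s$ of characteristic two with
\[
16Rs^2\rho^{-\beta}\le|\mathbb F_s|<32Rs^2\rho^{-\beta},
\]
and a subset $X_s\subset\mathbb F_s$ of $8Rs+1$ elements. The \emph{label} of a pattern at scale $s$ is its truncation at $\eta=\rho s^{-R}/8$. By (P1) there are at most $(8s^R/\rho)^8\le|\mathbb F_s|^{4R}$ labels. We can therefore assign to the labels distinct polynomials over $\mathbb F_s$ of degree at most $4R$ with zero constant term.

Reserve disjoint subintervals of $U_2$ of length $1/(2s)$, one for each scale. Split the one for scale $s$ into equal \emph{probes} $Q_{s,x,x'}$, where $x\in X_s$ and $x'\in\mathbb F_s$. Each probe has $\nu$-measure $\gtrsim\rho^\beta s^{-4}$. Split it further into $8sm_0$ equal cells.

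An \emph{atom} $a$ is specified by three choices:
\begin{itemize}
\item a pattern $f$;
\item for each scale $s$, a constant in $\mathbb F_s$, which is added to the polynomial of the label of $f$ to give a polynomial $\varphi_s$;
\item for each $s$ and $x\in X_s$, a set of $2m_0$ \emph{erased} cells in the probe $Q_{s,x,\varphi_s(x)}$.
\end{itemize}
The atom equals $f$ on $U_1$, equals $1$ on the unerased cells of these probes, and vanishes elsewhere. Define $\cS$ as the span of the finitely many atoms, with
\[
\|z\|_\cS:=\min\Big\{\Big(\sum_i|c_i|^r\Big)^{1/r}:z=\sum_ic_ia_i\Big\}.
\]
Then $\|\cdot\|_\cS^r$ is subadditive and $\|z\|_\infty\le\|z\|_\cS$. If $\|z\|_\cS\le t$, a minimising representation ordered by decreasing $|c_i|$ satisfies Stechkin's bounds
\begin{equation}\label{eq:stechkin}
\sum_i|c_i|\le t,\qquad\sum_{i>s}|c_i|\le ts^{-R-1}\quad(s\ge1).
\end{equation}

Let $\pi$ be the smallest $\nu$-measure of a cell. We fix $\zeta\le\min\{\frac12,\pi^{4/\beta}\}$ so small that there are at most $1/\zeta$ atoms. For each $\eta\in(0,1]$, the atoms are then covered by at most $\eta^{-8}$ balls of radius $3\eta$ in $L^2(\mu)$. Indeed, use (P1) if $\eta^2\ge\zeta$, and use the atoms themselves as centres otherwise.

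\begin{lemma}\label{lem:hide}
Fix $j\in[b,2b]$. Let $Z_j$ be the random atom with $E_0$ of length $2^{-j}$ and all other choices uniform and independent. If $\xi\subset U$ has $|\xi|\le\min\{I2^{j-1},m_0\}$, then
\[
\mathbb P(Z_j=0\text{ on }\xi)\ge\tfrac12\,2^{-2b_I}\exp(-|\xi|\rho^\beta).
\]
\end{lemma}
\begin{proof}
By Markov's inequality, $E_0$ contains at most $I$ points of $\xi$ with probability at least $\frac12$. Given such an $E_0$, the interval $E_i$ contains the $i$th of these points for every $i$ with probability at least $\prod_{i=1}^I2^{-b_i}\ge2^{-2b_I}$. In that case $f$ vanishes on $\xi\cap U_1$.

Now condition on the pattern. Let $n_s$ be the number of points of $\xi$ in probes of scale $s$, and $Y_s$ the number in the selected probes of that scale. Since the added constant is uniform, $\mathbb EY_s=n_s/|\mathbb F_s|$. In a single probe, $y\le m_0$ given cells are all erased with probability
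\[
\prod_{i=0}^{y-1}\frac{2m_0-i}{8sm_0-i}\ge(8s)^{-y}.
\]
By Jensen's inequality, $Z_j$ vanishes on $\xi\cap U_2$ with conditional probability at least
\[
\mathbb E\prod_s(8s)^{-Y_s}\ge\exp\Big(-\sum_s\frac{n_s\log(8s)}{|\mathbb F_s|}\Big)\ge\exp(-|\xi|\rho^\beta).\qedhere
\]
\end{proof}

\subsection{Definition of the model classes}

Fix $\gamma\in(0,1]$ and put $S=\lceil\gamma^{-1/(R+1)}\rceil\lesssim\gamma^{-\beta/5}$. Let $\cN_\gamma\subset K$ be the finite set of sums $\sum_{i\le S}c_ia_i$ with $c_i\in(\gamma/S)\mathbb Z$ and $\sum_i|c_i|^r\le1$. We attach to each element a short vector that identifies it stably.

\begin{lemma}\label{lem:name}
There are $N\lesssim S\log(2/\gamma)$ and a map $\chi:\cN_\gamma\to[0,1]^N$ such that
\[
\min\{\|z-z'\|_2,\gamma\}\le32\gamma\,|\chi(z)-\chi(z')|_\infty\qquad(z,z'\in\cN_\gamma).
\]
\end{lemma}
\begin{proof}
The covering of the atoms shows that $\cN_\gamma$ is covered by $(3S/\gamma)^S\eta^{-8S}$ balls of radius $3\eta$. Take $\eta=\gamma2^{-8\cdot2^j}$ for $j\ge0$. For a suitable $N\lesssim S\log(2/\gamma)$, this gives a partition of $\cN_\gamma$ into at most $2^{N2^j}$ classes of diameter at most $6\gamma2^{-8\cdot2^j}$. Number the classes by vectors in $\{0,\dots,2^{2^j}-1\}^N$, let $\chi_j(z)$ be the number of the class of $z$, and put
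\[
\chi(z)=\sum_{j\ge0}2^{-4\cdot2^j}\chi_j(z)\in[0,1]^N .
\]
For $z\ne z'$ let $j$ be the first index with $\chi_j(z)\ne\chi_j(z')$. Then
\[
|\chi(z)-\chi(z')|_\infty\ge2^{-4\cdot2^j}-\sum_{i>j}2^{-3\cdot2^i}\ge\tfrac12\,2^{-4\cdot2^j}.
\]
If $j=0$, this is $1/32$. If $j\ge1$, the elements share a class at index $j-1$, so $\|z-z'\|_2\le6\gamma2^{-4\cdot2^j}$. The claim follows in both cases.
\end{proof}

Split $U_3$ into $N+1$ equal intervals. Let $\phi_z$ take the values $(1,\chi(z))$ on them and vanish outside $U_3$. Define
\[
\cM_\gamma:=\big\{t(z+\gamma\phi_z):z\in\cN_\gamma,\ t\in2^{\mathbb Z}\cup\{0\}\big\}.
\]

\subsection{Proof of assumption (A2)}

Given $0\ne z\in\cS$, choose $t\in2^{\mathbb Z}$ with $\|z\|_\cS\le t<2\|z\|_\cS$. Keep the $S$ largest coefficients of $z/t$ and round them towards zero. By \eqref{eq:stechkin}, this gives $z'\in\cN_\gamma$ with $\|z/t-z'\|_\infty\le2\gamma$. Since elements of $\cS$ vanish on $U_3$,
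\[
\|z-t(z'+\gamma\phi_{z'})\|_\infty\le2t\gamma\le4\gamma\|z\|_\cS .
\]

\subsection{Proof of assumption (A3)}

We denote the failure probability in (A3) by $p'$, since $p$ is already fixed. The \emph{reading} of a set $Q$ is the median of the sampled values of $h$ in $Q$, or $0$ if $Q$ contains no sample point.

Suppose that $h$ takes values in an interval on at least three quarters of $Q$. Then the reading lies in that interval, except with probability
\begin{equation}\label{eq:median}
e^{-n\nu(Q)/8}.
\end{equation}
To see this, give a sample point the score $X=-1$ in the good part of $Q$, $X=1$ in the rest of $Q$, and $X=0$ outside $Q$. Then $\mathbb Ee^{X/2}\le1-\nu(Q)/8$, so the total score is nonnegative with probability at most \eqref{eq:median}.

\begin{lemma}\label{lem:decode}
There are $c_1,C_1$, depending only on $\beta$, such that for $\gamma\in(0,1]$, $p'\in(0,\frac12]$ and $n\ge c_1\gamma^{-\beta}\log(1/p')$ there is an estimator $\hat z$ with the following property. If $\|z\|_\cS\le t$ and $|h-z|\le\epsilon$ almost everywhere on $U_1\cup U_2$, then
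\[
\|z-\hat z\|_2\le C_1(t\gamma+\epsilon)\quad\text{with probability at least }1-p'/2 .
\]
The estimator uses only the values of $h$ at $n$ independent points with law $\nu$. It does not depend on $t$ or $\epsilon$.
\end{lemma}
\begin{proof}
Put $\hat z=0$ on $U_3$ and on the part of $U_2$ outside the probes. On the probes, put $\hat z=0$ if $\gamma^2\ge\zeta$, which causes an error of at most $t\gamma$. If $\gamma^2<\zeta$, use the readings of all cells. There are at most $1/\pi$ cells and $\gamma^{-\beta}\ge\pi^{-2}$, so by \eqref{eq:median} all readings are accurate to $\epsilon$ with probability at least $1-p'/4$.

It remains to treat $U_1$. If $\gamma\ge\rho$, put $\hat z=0$ there, with error at most $t\rho\le t\gamma$. Otherwise let $s$ be the least power of two with $\rho s^{-R}\le\gamma$. Since $R\beta\ge5$,
\begin{equation}\label{eq:budget}
\rho^{-\beta}s^5\lesssim\gamma^{-\beta}.
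\end{equation}
Write $z=\sum_ic_ia_i$ as in \eqref{eq:stechkin} and put $\epsilon'=\epsilon+ts^{-R-1}$. On $U_1\cup U_2$, the function $h$ is within $\epsilon'$ of $\sum_{i\le s}c_ia_i$ almost everywhere. Let $f_i$ be the pattern of $a_i$, and let $f_i^\flat$ and $f_i^\sharp$ be its truncations at $1/(8s)$ and $\rho s^{-R}/8$. By (P1) and \eqref{eq:stechkin}, on $U_1$,
\[
z=\sum_{i\le s}c_if_i^\flat+\sum_{i\le s}c_i(f_i^\sharp-f_i^\flat)+e,\qquad\|e\|_2\lesssim t\gamma .
\]
We estimate the two sums separately.

\emph{First sum.} It vanishes if $1/(8s)>\rho$. Otherwise, by (P2), it is constant on each of at most $(8s)^4$ equal dyadic intervals. It also agrees with $\sum_{i\le s}c_if_i$ on at least three quarters of each interval. The readings of these intervals therefore approximate it to within $\epsilon'$, and here $\epsilon'\le\epsilon+8t\rho s^{-R}\le\epsilon+8t\gamma$.

\emph{Second sum.} It vanishes if $s>2^{b_I}$, since then $f_i^\flat=f_i^\sharp=f_i$. Otherwise $s$ is one of our scales. Each polynomial $\varphi$ that can occur at scale $s$ determines a label, and hence a function $\psi_\varphi=f^\sharp-f^\flat$ with
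\[
\|\psi_\varphi\|_2\le4\min\{\rho,1/(8s)\}.
\]
Let $C_\varphi$ be the sum of those $c_i$, $i\le s$, whose atom has polynomial $\varphi$ at scale $s$. At most $s$ of the $C_\varphi$ are nonzero, and the second sum is $\sum_\varphi C_\varphi\psi_\varphi$.

Each atom erases a fraction $1/(4s)$ of any probe it selects. Hence, on at least three quarters of $Q_{s,x,x'}$, the function $h$ is within $\epsilon'$ of $\sum_{\varphi(x)=x'}C_\varphi$. We apply \eqref{eq:median} to the at most $s(8Rs+1)$ probes selected by $a_1,\dots,a_s$. On all other probes of scale $s$, the reading is almost surely within $\epsilon'$ of the correct value $0$.

Two distinct polynomials agree in at most $4R$ points. Thus a given $\varphi$ agrees with another of the polynomials of $a_1,\dots,a_s$ in at most $4Rs$ of the $8Rs+1$ points of $X_s$. The median over $x\in X_s$ of the readings of $Q_{s,x,\varphi(x)}$ is therefore within $\epsilon'$ of $C_\varphi$.

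Keep the $s$ medians of largest modulus and set the others to zero. A kept coefficient has error at most $\epsilon'$. If a nonzero $C_\varphi$ is discarded, some zero coefficient was kept, so $|C_\varphi|\le2\epsilon'$. The total $\ell^1$ error is at most $3s\epsilon'$. The second sum is thus recovered with $L^2$ error at most
\[
12s\epsilon'\min\{\rho,1/(8s)\}\lesssim\epsilon+t\gamma .
\]

In total we have applied \eqref{eq:median} on $U_1$ and on the probes to $O(s^4)$ sets, each of $\nu$-measure $\gtrsim\rho^\beta s^{-4}$. By \eqref{eq:budget}, all these readings succeed with probability at least $1-p'/4$ if $c_1$ is large enough.
\end{proof}

We can now verify (A3). Given $h\in L^\infty(\mu)$, let $t(z+\gamma\phi_z)$ be a best uniform approximation from $\cM_\gamma$, with error $\epsilon$. Let $\hat z$ be the estimator of Lemma~\ref{lem:decode}, and let $\hat\phi$ be the step function formed by the readings of the $N+1$ intervals in $U_3$. Since $(N+1)\log(2(N+1)/p')\lesssim\gamma^{-\beta}\log(1/p')$, a sample of the size allowed in (A3) gives, with probability at least $1-p'$,
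\[
\|\hat z-tz\|_2\le C_1(t\gamma+\epsilon),\qquad\|\hat\phi-t\gamma\phi_z\|_\infty\le\epsilon .
\]
Define $Ph=t'(z'+\gamma\phi_{z'})$, where $(t',z')$ minimises
\[
\Psi(t',z')=\|\hat\phi-t'\gamma\phi_{z'}\|_\infty+\big(\|\hat z-t'z'\|_2-C_1t'\gamma\big)_+ .
\]
This minimiser and the best approximation above exist, because $\cN_\gamma$ is finite and both objectives are continuous and coercive in the scalar variable.

We have $\Psi(t',z')\le\Psi(t,z)\le(1+C_1)\epsilon$. It follows that
\[
\gamma\|t\phi_z-t'\phi_{z'}\|_\infty\lesssim\epsilon,\qquad\|tz-t'z'\|_2\lesssim\epsilon+\gamma\max\{t,t'\}.
\]
If $t\ne t'$, the first interval of $U_3$ gives $\gamma\max\{t,t'\}\le2\gamma|t-t'|\lesssim\epsilon$. If $t=t'$, Lemma~\ref{lem:name} gives $t\|z-z'\|_2\lesssim\epsilon$ or $t\gamma\lesssim\epsilon$. In every case $\|tz-t'z'\|_2\lesssim\epsilon$, and so $\|h-Ph\|_2\lesssim\epsilon$. This proves (A3).

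\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

Constants may now depend on $\alpha,\beta,\delta,q$ and $C_0$. We always take $b\lesssim\Lambda$, so that $b_I\lesssim\Lambda\sqrt\lambda$, and we take $p$ sufficiently small.

Run the algorithm on the zero hierarchy, and let $\xi_l$ be the set of points queried on levels $\ge l$. With probability at least $\frac12$ its work is at most $2W\tau_L$, and then
\begin{equation}\label{eq:queries}
\sum_{k=0}^{L-1}2^{-\delta k}|\xi_{L-k}|\lesssim W .
\end{equation}
Independently of the algorithm, we draw a hierarchy with finitely many nonzero updates
\[
\Delta g_l=\pm(1-2^{-\alpha r})^{1/r}\,2^{-\alpha l}Z^{(l)}.
\]
Here the $Z^{(l)}$ are independent random atoms, the sign is uniform and common to all levels, and $g=\sum_l\Delta g_l$. Subadditivity of $\|\cdot\|_\cS^r$ gives (A1) with $A=1$.

Suppose that each $Z^{(l)}$ in use vanishes on $\xi_l$. Then the algorithm receives only zeros and returns the same output for both signs. If in addition $\|g\|_q\ge C_22^{-\alpha L}$, with $C_2$ large in terms of $C_0$ and $q$, it fails for at least one sign. Averaging over the hierarchy shows that
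\begin{equation}\label{eq:fool}
\text{these two conditions hold together with probability at most }2p .
\end{equation}

\emph{One level.} Use only the level $l=L-k$, with $Z^{(l)}=Z_b$. By \eqref{eq:mass}, we can choose $k$ with $2^{\alpha k}\asymp2^{b/q}$ so that $\|g\|_q\ge C_22^{-\alpha L}$. Since $k\lesssim\Lambda$, we have $l\ge1$ if $c$ is small. By \eqref{eq:queries}, $|\xi_l|\lesssim W2^{b\delta/(\alpha q)}$ with probability at least $\frac12$.

If this upper bound were at most $\min\{I2^{b-1},\frac12\lambda\rho^{-\beta}\}$, Lemma~\ref{lem:hide} would give a probability of at least $\frac14\,2^{-2b_I}e^{-\lambda/2}>2p$ in \eqref{eq:fool}. Therefore
\[
W\gtrsim2^{-b\delta/(\alpha q)}\min\{\Lambda2^b,\lambda2^{b\beta/2}\}.
\]
We apply this with three choices of $b$.
\begin{itemize}
\item The choice $b=1$ gives $W\gtrsim\Lambda$.
\item For $q>\delta/\alpha$, the choice $2^b\asymp\sqrt\lambda$ gives $W\gtrsim\lambda^{(1-\delta/(\alpha q))/2}$.
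\item For $q=2$ and $\delta<2\alpha$, the choice $2^{b(1-\beta/2)}\asymp\lambda/\Lambda$ gives $W\gtrsim\Lambda(\lambda/\Lambda)^\theta=\Omega(p)$.
\end{itemize}

\emph{The case $q=2$, $\delta=2\alpha$.} Let $b=\lfloor\frac14\log_2\lambda\rfloor$. For a small constant $\varepsilon>0$ put
\[
j(k)=\lceil\log_2(\varepsilon\Lambda2^{2\alpha k})\rceil,\qquad\mathcal K=\{k\ge0:b\le j(k)\le2b\}.
\]
For small $p$ we have $|\mathcal K|\asymp\Lambda$ and $\max\mathcal K\lesssim\Lambda$, with constants independent of $\varepsilon$. Choose a subset of $\mathcal K$ uniformly at random. Use the levels $L-k$ for $k$ in this subset, with $Z^{(L-k)}$ distributed as $Z_{j(k)}$.

Suppose $W\le c\Lambda^3$. On the event \eqref{eq:queries}, at least half of the $k\in\mathcal K$ satisfy $|\xi_{L-k}|\lesssim c\Lambda^22^{2\alpha k}$. If $c$ is small in terms of $\varepsilon$, these $k$ satisfy
\[
|\xi_{L-k}|\le I2^{j(k)-1}\le I\sqrt\lambda\le m_0 .
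\]
The random subset consists of exactly these $k$ with probability $2^{-|\mathcal K|}$. By Lemma~\ref{lem:hide}, this happens and all the atoms vanish on their sets $\xi_{L-k}$ with total probability at least $\exp(-O(\Lambda^2\sqrt\lambda))>2p$. Atoms are nonnegative, so in that event \eqref{eq:mass} gives
\[
\|g\|_2^2\gtrsim2^{-2\alpha L}\sum_k2^{2\alpha k-j(k)}\gtrsim2^{-2\alpha L}\frac{|\mathcal K|}{\varepsilon\Lambda}\gtrsim\frac{2^{-2\alpha L}}{\varepsilon}.
\]
For small $\varepsilon$ this contradicts \eqref{eq:fool}. Hence $W\gtrsim\Lambda^3$.

When several of the bounds apply, we take the example that gives the largest one. This completes the proof. \qed

\begin{remark}
Theorem~\ref{thm:main} remains valid if one requires $w\equiv1$, or requires (A3) for every least squares minimiser. We do not know whether it is optimal under these stronger assumptions.
\end{remark}

\section{Application to tensor trains}

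For the diffusion problem, \cite{ETW} works with $\delta=d\ge1$ and derives a rate $\alpha<\frac12$. These exponents satisfy $\delta>2\alpha$, so Theorem~\ref{thm:main}(i) covers the $L^2$ error and needs only (A3$'$). This matters for dense tensor trains, for which the restricted isometry property is the main obstacle in the analysis of least squares \cite{EST}. For such concretely parametrised classes, a standard $\varepsilon$-net argument even removes the randomness. We record this for completeness.

\begin{proposition}
Let $\mu$ be the uniform measure on $[-1,1]^M$ and let $\cS$ consist of continuous functions. Let $\cM_\gamma$ consist of the polynomials whose Legendre coefficients form a tensor train of a fixed format, with $N_\gamma\lesssim\gamma^{-\beta}$ core entries in total. Assume (A1), (A2) and (A4). For $0<q<\delta/\alpha$ there is a deterministic multilevel method with $\|g-\tilde g\|_q\lesssim2^{-\alpha L}$ and work overhead $\lesssim1$.
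\end{proposition}
\begin{proof}
At a fixed point, $v\in\cM_\gamma$ is a polynomial of degree at most $N_\gamma$ in its core entries. By Warren's bound in the form of \cite{GJ}, $n\ge k$ polynomials of degree at most $D$ in $k$ variables have at most $(8eDn/k)^k$ sign patterns. Hence, for fixed $t$, the sets $\{|v-v'|>t\}$ with $v,v'\in\cM_\gamma$ have VC dimension $\lesssim N_\gamma\log(2N_\gamma)$; compare \cite{KhR}. After increasing $\beta$ slightly, which preserves (A4), this is $\lesssim\gamma^{-\beta}$.

By the $\varepsilon$-net theorem \cite{BEHW}, there is an absolute constant $c$ with the following property. With probability at least $1-p'$, $m\ge2$ independent points meet every member of a countable family of VC dimension at most $D$ that has measure at least $c(D\log m+\log(1/p'))/m$.

Use $h_j$, $J$ and $v_j$ from the proof of Theorem~\ref{thm:single}, taking $v_j(z)$ from a countable uniformly dense subset of $\cM_{h_j}$. With $p'=1/(2J+2)$ and $t=4Ch_j$, we find one set of $m$ points that works for all $j\le J$. Let $\hat z\in K$ interpolate $z\in K$ on this set. Then $\{|v_j(z)-v_j(\hat z)|>4Ch_j\}$ contains no sample point, so \eqref{eq:tail} holds with $H=\log m$. The proof of Theorem~\ref{thm:main}(i) now applies with $\Lambda$ replaced by $1$.
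\end{proof}

\end{document}
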